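# Generalized Max Flow in Arbitrary Graphs in Strongly Polynomial, Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network, flow is multiplied by an arc-specific factor whenever it traverses an arc. Beygang, Krumke and Zeck showed that a maximum continuous flow in such a network with $m$ arcs can be computed in $\mathcal O(m^2)$ time if the graph is series-parallel. We prove that $m^{2+o(1)}$ arithmetic operations suffice for every graph. The algorithm is deterministic and strongly polynomial, and it improves the $\tilde{\mathcal O}(m^3)$ bound of Olver and Végh. For uncapacitated networks with $n$ nodes, node demands and no flow generating cycles, the bound improves from $\tilde{\mathcal O}(nm^2)$ to $nm^{1+o(1)}$. Up to a factor $m^{o(1)}$, these are the running times of Orlin's algorithm for ordinary minimum cost flows.

**Keywords:** generalized flow, max flow problem, strongly polynomial algorithm, minimum cost flow

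## 1 Introduction

Let $G=(V,A)$ be a weakly connected directed graph with $n$ nodes and $m$ arcs, a source $s$ and a sink $t$. Every arc $a$ has a finite capacity $c_a\ge0$ and a multiplier $\gamma_a>0$. The *excess* of a node $v$ under $f:A\to\mathbb R$ is
$$\operatorname{ex}_f(v)=\sum_{a\text{ enters }v}\gamma_af_a-\sum_{a\text{ leaves }v}f_a .$$
The generalized max flow problem asks for a mapping $f$ such that

- $0\le f_a\le c_a$ for every arc $a$,
- $\operatorname{ex}_f(v)=0$ for every node $v\notin\{s,t\}$,
- $\operatorname{ex}_f(t)$ is as large as possible.

We do not require integrality. Multipliers extend to paths and cycles by taking products, and a cycle is *flow generating* if its multiplier exceeds 1.

Running times count arithmetic operations, comparisons and ordinary word operations, and $\tilde{\mathcal O}$ hides powers of $\log m$. An algorithm is *strongly polynomial* if this count is polynomial in $n$ and $m$ and, on rational input, all numbers have size polynomial in the input size.

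Beygang, Krumke and Zeck [1] proved that a greedy strategy finds an optimal flow in $\mathcal O(m^2)$ time when $G$ is series-parallel. For arbitrary graphs, the bounds known at that time depended on the encoding of the numbers [8, 13]. Végh [17] gave the first strongly polynomial algorithm. Olver and Végh [11] improved it to $\mathcal O(mn(m+n\log n)\log(n^2/m))$ for the uncapacitated formulation with node demands, which gives $\tilde{\mathcal O}(m^3)$ with capacities. To our knowledge, these are the best strongly polynomial bounds so far.

Strongly polynomial algorithms are now also known for minimum cost generalized flows [5] and for all linear programs (see [10]), but they are much slower. Interior point methods for generalized flows [6, 9] are fast for a prescribed additive error, but their running times depend on that error and on the magnitudes of the data.

We show that the quadratic bound of [1] holds, up to a factor $m^{o(1)}$, without any assumption on the graph. Our deterministic strongly polynomial algorithm solves the generalized max flow problem in $m^{2+o(1)}$ time (Theorem 3.2). For the uncapacitated formulation without flow generating cycles, it needs $nm^{1+o(1)}$ time (Theorem 3.1). In both cases we gain a factor $m^{1-o(1)}$ over [11]. Generalized max flow has been compared with ordinary minimum cost flow since the work of Truemper [16]. The corresponding bounds of Orlin's algorithm [12] for that problem are $\tilde{\mathcal O}(m^2)$ and $\tilde{\mathcal O}(nm)$.

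As in [11, 12, 15, 17], we find arcs whose dual constraints are tight at the optimum and contract them. Approximate solutions alone do not identify such arcs. If two routes have multipliers $1$ and $1-\varepsilon$, an almost optimal flow may use only the second one, however small $\varepsilon$ is. We therefore separate the work into two parts.

The first part is approximate and stores only dual variables, which we call prices. It raises them while keeping the duality gap small. Over the whole run, this takes $\tilde{\mathcal O}(n)$ ordinary minimum cost flow computations with short integer data, for which almost linear time algorithms exist [2, 3]. The second part is exact. We postpone it until a constant fraction of the nodes involved can be contracted at once, so that it costs $\tilde{\mathcal O}(1)$ shortest path computations per removed node.

Several ingredients have predecessors. Progress is measured by the growth of rescaled demands, as in [11, 17]. Radzik [13] obtained high accuracy for generalized flows by repeating a constant factor approximation. Our raising step, which either doubles a coordinate or bounds all optimal solutions, resembles the rescaling step of Chubanov [4].

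## 2 Generalized Max Flow for Strongly Connected Uncapacitated Networks

This section treats networks without capacities and without a source. Every node $v\ne t$ has a demand $b_v\in\mathbb R$, and we put $b_t=0$. The problem is
$$\max\ \operatorname{ex}_f(t)\quad\text{s.t.}\quad \operatorname{ex}_f(v)\ge b_v\ \ (v\ne t),\qquad f\ge0. \tag{P}$$
Throughout the section, $G$ is strongly connected and has no flow generating cycle. Loops are then useless and are deleted.

We first derive a criterion for contracting arcs and a subroutine that optimizes prices in a small box. We then describe the two steps of the algorithm and count how often they occur.

An *ordinary flow* is a vector $x\ge0$ on the arcs, and $\partial x(v)$ denotes its inflow minus its outflow at $v$, without multipliers. We use the following result of van den Brand et al. [2], which derandomizes [3].

**Theorem 2.1.** *An ordinary minimum cost flow in a network with $m$ arcs, integral demands and capacities of absolute value at most $U\ge2$, and integral costs of absolute value at most $C\ge2$ can be computed deterministically in $m^{1+o(1)}\log U\log C$ time.*

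### 2.1 Prices and Contraction

**Definition 2.1.** A *price vector* is a vector $p\in\mathbb R^V_{>0}$ with $\gamma_ap_v\le p_u$ for all arcs $a=(u,v)$. An arc is *tight* for $p$ if equality holds. The *weight* of a node $v$ is $|b_v|p_v$, and $W(p)$ is the sum of all weights.

Let $g(u,v)$ be the highest multiplier of a path from $u$ to $v$, with $g(v,v)=1$. Every price vector satisfies
$$g(u,v)\,p_v\le p_u. \tag{1}$$
For fixed $u$, both $v\mapsto g(v,u)$ and $v\mapsto1/g(u,v)$ are price vectors. Price vectors are closed under sums, positive multiples, and the componentwise maximum $\vee$ and minimum $\wedge$. Once a price vector is known, paths of highest multiplier can be found by Dijkstra's algorithm, applied multiplicatively to the ratios $p_u/(\gamma_ap_v)\ge1$.

The dual of (P) minimizes $-b\cdot p$ over the price vectors with $p_t=1$. These form a nonempty polytope, since $g(v,t)\le p_v\le1/g(t,v)$. Hence (P) has a finite optimal value $\mathrm{OPT}$. The function
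$$\operatorname{gap}(p)=-b\cdot p-\mathrm{OPT}\cdot p_t$$
is linear, and it is nonnegative on price vectors. We call a price vector *optimal* if its gap is zero. For an optimal $p^*$, the identity $(p\vee p^*)+(p\wedge p^*)=p+p^*$ gives
$$\operatorname{gap}(p\vee p^*)\le\operatorname{gap}(p+p^*)=\operatorname{gap}(p). \tag{2}$$
The gap is used only in the analysis.

The next theorem is a variant of the criteria for abundant arcs in [11, 17]. It does not require a feasible generalized flow on the tight arcs.

**Theorem 2.2.** *Let $p$ be a price vector, let $x$ be an ordinary flow on arcs that are tight for $p$, and let $E=\sum_{v\ne t}|\partial x(v)-b_vp_v|$. Then every arc $a$ with $x_a>\operatorname{gap}(p)+E$ is tight for every optimal price vector.*

*Proof.* Let $\hat b$ equal $b$ except that $\hat b_t=\mathrm{OPT}$, so that $\operatorname{gap}(q)=-\hat b\cdot q$. Suppose that $a=(u,w)$ carries flow and is not tight for an optimal $p^*$. Scale $p^*$ so that $p^*_u=p_u$, and let $U=\{v:p^*_v\ge p_v\}$. Then $a$ leaves $U$.

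The ratio $p^*_v/p_v$ cannot increase along an arc that is tight for $p$, and it cannot decrease along an arc that is tight for $p^*$. So no flow enters $U$, and no arc that is tight for $p^*$ leaves $U$.

Multiplying $p^*$ on $U$ by a factor slightly below 1 therefore yields a price vector. Its gap is nonnegative, which means $\sum_{v\in U}\hat b_vp^*_v\ge0$. Moreover,
$$0\le\operatorname{gap}(p\vee p^*)=\operatorname{gap}(p)-\sum_{v\in U}\hat b_vp^*_v+\sum_{v\in U}\hat b_vp_v .$$
Together, these inequalities give $-\sum_{v\in U}\hat b_vp_v\le\operatorname{gap}(p)$.

If $t\notin U$, then $x_a\le-\sum_{v\in U}\partial x(v)\le\operatorname{gap}(p)+E$. If $t\in U$, then
$$x_a\le\sum_{v\notin U}\partial x(v)\le E+\sum_{v\notin U}\hat b_vp_v=E-\operatorname{gap}(p)-\sum_{v\in U}\hat b_vp_v\le E. \qquad\square$$

Suppose that all arcs of a set $F$ are tight for $p$ and for all optimal price vectors. To *contract* $F$, we choose a representative $r$ in each weak component of $(V,F)$, taking $t$ in its own component. Tightness along a spanning tree of the component is equivalent to equations $p_v=\kappa_vp_r$, where $\kappa_v$ is a product of multipliers and inverse multipliers.

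We substitute these equations into the dual problem. The representative $r$ receives the demand $\sum_v\kappa_vb_v$, summed over its component. An arc $a=(u,v)$ receives the multiplier $\gamma_a\kappa_v/\kappa_u$. Loops have multiplier at most 1, as $p$ shows, and are deleted. We reset $b_t$ to zero, which shifts the dual objective by a constant.

The new network is strongly connected and has a price vector, so it has no flow generating cycle. Its optimal price vectors correspond exactly to those of the old network. The gap of $p$ is unchanged, and $W(p)$ does not increase.

From now on, $n$ and $m$ refer to the network before any contraction. We put $N=\max\{m,N_0\}$ for a sufficiently large absolute constant $N_0$, so that $n\le N$. We also fix
$$J=\lceil\log_2N\rceil,\qquad \Lambda_j=N^{5+3j}\ \ (0\le j\le J),\qquad R=2N\Lambda_J .$$
Thus $\log R=\mathcal O(\log^2N)$.

### 2.2 Optimizing in a Box

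If all prices are confined to a constant factor, the dual constraints are close to difference constraints. This allows us to use ordinary flows.

**Lemma 2.3.** *Let $q$ be a price vector with $\ell_v\le q_v\le r_v\le5\ell_v$ for all $v\ne t$. Let $Q$ be the set of price vectors that satisfy these lower and upper bounds and agree with $q$ at $t$. Let $h\in\mathbb R^V$ and $\varepsilon>0$ satisfy $\sum_{v\ne t}|h_v|r_v\le2^L\varepsilon$ for an integer $L\ge\log_2N$.*

*Then we can maximize $h$ over $Q$ up to an additive error $\varepsilon$ with $\mathcal O(L)$ ordinary minimum cost flow computations and $\mathcal O(mL^2)$ further operations. Each flow problem has $\mathcal O(m)$ arcs and integral data of $\mathcal O(L)$ bits. Each price is multiplied by a rational number of $\mathcal O(L^2)$ bits.*

*Proof.* We improve $q$ repeatedly. For $a=(u,v)$, put $\sigma_a=1-\gamma_aq_v/q_u\in[0,1)$. The vector with entries $q_v(1+y_v)$ satisfies the constraint of $a$ if and only if
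$$y_v-y_u\le\sigma_a(1+y_v). \tag{3}$$
Consider the following difference constraints, with $y_t=0$:
$$y_v-y_u\le\frac{\sigma_a}5\quad(a=(u,v)\in A),\qquad \frac{\ell_v}{q_v}-1\le y_v-y_t\le\frac{r_v}{q_v}-1\quad(v\ne t). \tag{4}$$
A solution of (4) has $1/5\le1+y_v\le5$. It therefore satisfies (3) and yields a point of $Q$.

Conversely, let $q^\circ$ maximize $h$ over $Q$, and put $D=h\cdot(q^\circ-q)$ and $y^\circ_v=q^\circ_v/q_v-1$. By (3), we have $y^\circ_v-y^\circ_u\le5\sigma_a$. So $y^\circ/25$ solves (4), and the objective $\sum_vh_vq_vy_v$ has value $D/25$ there.

Next we round the data. View (4) as a graph with arc lengths in $[0,4]$, and round the lengths down to multiples of $\delta=2^{-L}/(200n)$. Given a solution $y$ of (4), put $y'_v=\min_u(y_u+\operatorname{dist}(u,v))$, using the rounded lengths. Then $y'$ satisfies the rounded difference constraints, and $y_v-n\delta\le y'_v\le y_v$. After subtracting $y'_t$ from all entries, each entry is still within $n\delta$ of that of $y$. So this rounding lowers the optimum by at most $\varepsilon/200$.

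We also round the objective coefficients for $v\ne t$ to multiples of $\varepsilon/(1000n)$. As $|y_v|\le4$, this changes the objective value of any solution by at most $\varepsilon/250$. Each rounding is a binary search with $\mathcal O(L)$ operations.

After scaling, the rounded problem is the dual of an uncapacitated minimum cost flow problem with integral data of $\mathcal O(L)$ bits. Given an optimal flow, the distances from $t$ in its residual graph form an optimal $y$. To find them, we solve a second flow problem, which sends one unit from $t$ to every other node of the residual graph and ignores residual capacities. The support of its solution reaches all nodes, and every path from $t$ in this support is a shortest path. In both problems, the total positive demand can serve as the capacity of every arc.

Replacing $q_v$ by $q_v(1+y_v)$ turns the error $D$ into at most $\frac{24}{25}D+\frac{\varepsilon}{50}$. Initially $D\le2^L\varepsilon$, so $\mathcal O(L)$ repetitions suffice. Each factor $1+y_v$ has $\mathcal O(L)$ bits. $\square$

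In all our applications, $L=\mathcal O(\log^2N)$.

### 2.3 Raising the Prices

We call a node *active* if its weight is at least 1, and we denote the set of active nodes by $S$. The sink is never active. The *raising step* is applied when $b\ne0$ and $W(p)<R$. It has three parts.

**Part 1.** Put $\bar p_t=p_t$ and $\bar p_u=\max\{p_u,1/|b_u|\}$ for $u\ne t$, where $1/0=\infty$. Replace every $p_v$ by $\min_u\bar p_u/g(u,v)$.

The result is a price vector, and by (1) no price has decreased. The prices of $t$ and of the previously active nodes are unchanged, and all other weights are at most 1.

In the rest of this subsection, $p$ and $S$ refer to the situation after Part 1. If $u$ attains the minimum for $v$, then $\bar p_u=g(u,v)p_v\le p_u\le\bar p_u$. Hence $u\in S\cup\{t\}$ and $p_u=g(u,v)p_v$. With (1), we obtain
$$\max_{v\in V}\frac{q_v}{p_v}=\max_{u\in S\cup\{t\}}\frac{q_u}{p_u}\qquad\text{for every price vector }q. \tag{5}$$

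We also need the prices that result from raising $t$ while the active nodes stay fixed. Define
$$\alpha_v=\min_{u\in S}\frac{p_u}{g(u,v)},\qquad p^\mu_v=\min\Big\{\alpha_v,\frac{\mu}{g(t,v)}\Big\},$$
where $\alpha_v=\infty$ if $S$ is empty. By the preceding paragraph, $p^\mu=p$ for $\mu=p_t$. For $p_t\le\mu\le\alpha_t$, the vector $p^\mu$ is a price vector with $p^\mu_t=\mu$ that agrees with $p$ on $S$.

Let $\lambda$ be the largest such $\mu$ for which all nodes outside $S$ have weight at most 1 under $p^\mu$. It is finite because $b\ne0$. Either $\lambda=\alpha_t$, or $\lambda=g(t,v)/|b_v|$ for a node $v\notin S$ that has weight exactly 1 under $p^\lambda$. Finally, we call the sink *distant* if $4g(t,v)p_v\le p_t$ for all $v\in S$.

**Part 2.** Use Lemma 2.3 to maximize
$$H(q)=b\cdot q+3N\sum_{v\in S}\frac{q_v}{p_v}$$
up to an error of 1 over the price vectors with $p\le q\le4p$ and $q_t=p_t$. If the result satisfies $q_v\ge2p_v$ for some $v\in S$, replace $p$ by $q$ and end the step.

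**Part 3.** Otherwise, discard $q$. If the sink is distant and $\lambda\ge2p_t$, replace $p$ by $p^\lambda$. If not, use Lemma 2.3, starting from $2p$, to maximize $b\cdot q$ up to an error of 1 over the price vectors with $p\le q\le5p$ and $q_t=2p_t$. Replace $p$ by the result.

Part 3 changes $p_t$, so its effect on the gap depends on the unknown value $\mathrm{OPT}$. The failure of Part 2 supplies the information that we need.

**Lemma 2.4.** *Suppose that Part 3 is reached.*

*(a) Every optimal price vector $p^*$ with $p^*_t=p_t$ satisfies $p^*\le4p$.*

*(b) If the sink is distant, then $\mathrm{OPT}\cdot\lambda\ge-n$.*

*Proof.* Let $q$ be the vector computed in Part 2. By (5), we have $q\le2p$. If either claim fails, we construct a vector $q'$ that is admissible in Part 2 and has $H(q')>H(q)+1$, which is a contradiction.

(a) Suppose that $M=\max_vp^*_v/p_v>4$. By (5), the maximum is attained at some $u\in S$. The vector $q'=q\vee(4p^*/M)$ is admissible. By (2) and $q'_t=q_t$, we have $b\cdot q'\ge b\cdot q$. Since $q'\ge q$ and $q'_u=4p_u$, it follows that $H(q')\ge H(q)+6N$.

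(b) Let $p^*$ be optimal with $p^*_t=\lambda$, and suppose that $b\cdot p^*=-\mathrm{OPT}\cdot\lambda>n$. If $S$ were empty, (1) would give $p^*\le p^\lambda$ and thus $b\cdot p^*\le n$. So we may put $M=\max_{u\in S}p^*_u/p_u$.

By (1), we have $p^*_v\le M\alpha_v$ and $p^*_v\le\lambda/g(t,v)$. Hence $p^*\le\max\{1,M\}\,p^\lambda$. The nodes outside $S$ therefore contribute at most $\max\{1,M\}\,n$ to $b\cdot p^*$, and
$$\sum_{v\in S}b_vp^*_v>n-\max\{1,M\}\,n\ge-Mn .$$
The price vector $e=(p^*/M)\wedge p$ equals $p^*/M$ on $S$. Consequently, $\sum_{v\in S}b_ve_v\ge-n$, and $e_u=p_u$ for some $u\in S$. Define
$$q'_v=\min\Big\{q_v+2e_v,\ \frac{p_t}{g(t,v)}\Big\}.$$
This is a price vector with $q\le q'\le4p$ and $q'_t=p_t$, so it is admissible. Since the sink is distant, $q'=q+2e$ on $S$. Outside $S$, we have $|b_v|(q'_v-q_v)\le2|b_v|p_v\le2$. Altogether, $H(q')-H(q)\ge-2n-2n+6N>1$. $\square$

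**Lemma 2.5.** *A raising step lowers no price, increases the gap by at most $11N^2$, and ends with $W(p)\le10R$. If it reaches Part 3, then $p_t$ at least doubles.*

*Proof.* Part 1 adds at most $n$ to the gap and to $W(p)$. If the step ends in Part 2, then $H(q)\ge H(p)-1$ and $q_t=p_t$, so the gap grows by at most $1+9Nn$.

Replacing $p$ by $p^\lambda$ adds at most $n$ to $W(p)$. By Lemma 2.4(b), it changes the gap by
$$-b\cdot(p^\lambda-p)-\mathrm{OPT}\cdot(\lambda-p_t)\le n+n .$$

In the remaining case, take an optimal $p^*$ with $p^*_t=p_t$. By Lemma 2.4(a), the vector $p+p^*$ is admissible in Part 3. It has the same gap as $p$, so the gap grows by at most 1.

The other claims follow from the bounds imposed in Parts 2 and 3. $\square$

A raising step needs at most two applications of Lemma 2.3 and a constant number of runs of Dijkstra's algorithm.

### 2.4 Contracting Many Arcs at Once

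The *contraction step* is applied when $W(p)\ge R$. Put $\eta=1/R$.

**Part 1.** Use Lemma 2.3 to maximize $b\cdot q$ up to an error $\eta$ over the price vectors with $(1-1/N)p\le q\le(1+1/N)p$ and $q_t=p_t$.

**Part 2.** Let $k_j$ be the number of nodes of weight at least $\Lambda_j$ under $q$. Choose $j<J$ with $k_j\le2k_{j+1}$, and put $\Lambda=\Lambda_j$ and $k=k_j$.

Such an index exists, because $W(q)\ge R/2$ implies $k_J\ge1$, while $k_0\le N\le2^J$.

**Part 3.** For $v\ne t$, let $d_v$ be $b_vq_v/\Lambda$ rounded toward zero, and let $d_t=-\sum_{v\ne t}d_v$. Give each arc $a=(u,v)$ the length $\ln(q_u/(\gamma_aq_v))\ge0$. For every $v\ne t$, add *auxiliary* arcs $(t,v)$ and $(v,t)$ of length $\ln(1+\eta)$. Compute an exact minimum cost ordinary flow $x$ with $\partial x=d$, and let $\pi_v$ be the distance from $t$ to $v$ in its residual graph.

**Part 4.** Put $q'_v=q_v\exp(\pi_v)$ and replace $p$ by $(1+3/N)q'$. Remove the auxiliary arcs and contract all remaining arcs with $x_a>7N$.

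The logarithms are only notation. We store the exponentials of all lengths and multiply instead of adding.

For Part 3, we use the scaling method of Edmonds and Karp [7]. For decreasing $i$, we solve the problem in which each $v\ne t$ has demand $d_v/2^i$ rounded toward zero. After the previous flow is doubled, at most $k$ of these nodes miss their new demand, each by one unit. We correct each of them along a shortest residual path from or to $t$. This preserves integrality and optimality, and the distances found serve as potentials for the next run of Dijkstra's algorithm. If $W(p)=\mathcal O(R)$, we need $\mathcal O(k\log R)$ runs.

**Lemma 2.6.** *Suppose that $R\le W(p)\le1500R$ and $\operatorname{gap}(p)\le N^4$. Then the contracted arcs are tight for the new price vector and for all optimal price vectors. The number of nodes drops by at least $k/4>0$. Every price is multiplied by a factor between $1$ and $\exp(5/N)$, and the new gap is at most $(1+3/N)(\operatorname{gap}(p)+\mathcal O(1))$.*

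*Proof.* By the optimality conditions for $x$ and $\pi$, the vector $q'$ is a price vector, and every arc of $G$ that carries flow is tight for it. The auxiliary arcs enforce $|\pi_v|\le\ln(1+\eta)$, so $|q'_v-q_v|\le\eta q_v$. This gives the claim about the factors, as well as
$$\operatorname{gap}(q')\le\operatorname{gap}(p)+\eta+\eta W(q)=\operatorname{gap}(p)+\mathcal O(1).$$

Next we show that the total flow $X$ on auxiliary arcs is small. We have $|q'_v-p_v|\le(1/N+2\eta)p_v$ and $q'_t=p_t$. Thus the convex combination $p+(q'-p)/(1+2\eta N)$ of $p$ and $q'$ is admissible in Part 1, and
$$\frac{b\cdot(q'-p)}{1+2\eta N}\le b\cdot(q-p)+\eta .$$
Since $b\cdot(q-p)\le\operatorname{gap}(p)\le N^4$, this yields $b\cdot(q'-q)\le3\eta N^5$.

The cost of $x$ equals $\sum_vd_v\pi_v$, and it is at least $X\ln(1+\eta)\ge X\eta/2$. Using $|\exp(\pi_v)-1-\pi_v|\le\eta^2$ and $\Lambda\ge N^5$, we obtain
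$$\frac{\Lambda X\eta}2\le\sum_vb_vq_v\pi_v+n\Lambda\eta\le b\cdot(q'-q)+\eta^2W(q)+n\Lambda\eta\le2N\Lambda\eta .$$
Hence $X\le4N$.

Now apply Theorem 2.2 to $q'$ and to the restriction of $\Lambda x$ to $G$. Its error is
$$E\le\Lambda X+n\Lambda+\eta W(q)\le6N\Lambda,$$
and $\operatorname{gap}(q')\le N\Lambda$. So all arcs of $G$ with $x_a>7N$ are tight for all optimal price vectors.

A node counted by $k_{j+1}$ has $|d_v|\ge N^3$. Its incident arcs in $G$ carry at least $N^3-4N>7Nm$ units of $x$, so one of them is contracted. The number of nodes therefore drops by at least $k_{j+1}/2\ge k/4$. $\square$

### 2.5 The Algorithm and its Running Time

We compute $g(v,t)$ and $g(t,v)$ for all $v$ with the Bellman–Ford algorithm and start with $p_v=g(v,t)$. If $b\ne0$, we divide this vector by $\sum_v|b_v|/g(t,v)$. By (1), we then have $W(p)\le1$ and $\operatorname{gap}(p)\le1$.

As long as $b\ne0$, we perform a raising step if $W(p)<R$ and a contraction step otherwise. When $b=0$, every price vector is optimal. Undoing the contractions then gives an optimal price vector of the original network.

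**Lemma 2.7.** *The algorithm performs $\mathcal O(n\log^2N)$ raising steps, and the hypotheses of Lemma 2.6 hold at every contraction step.*

*Proof.* Consider an initial part of the run in which the hypotheses have held at every contraction step. It contains fewer than $n$ contraction steps. By Lemmas 2.5 and 2.6, we have $W(p)\le10\exp(5)R\le1500R$ throughout.

The *level* of a node is 0 if it is inactive and $1+\lfloor\log_2(|b_v|p_v)\rfloor$ otherwise. We regard a node formed by contraction as new, so fewer than $2n$ nodes ever occur. The level of a node never decreases. Hence there are $\mathcal O(n\log R)$ level increases in total.

Every raising step that ends in Part 2 increases a level. We call the other raising steps *slow*.

An *epoch* is a maximal sequence of raising steps without a contraction step in between. There are at most $n$ epochs. For a given epoch, fix an optimal price vector $p^*$ with $p^*_t=1$ and put $\nu=W(p^*)$. A slow step is *early* if $\nu p_t<1/2$ at its start. Every slow step starts with $\nu p_t\le4(R+n)$ by Lemma 2.4(a), and it at least doubles $p_t$. So each epoch has only $\mathcal O(\log R)$ slow steps that are not early.

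Take five successive early slow steps of one epoch. We claim that a level increases between the start of the first and the end of the fifth. Consider the situation after Part 1 of the fourth.

If the sink is not distant, some active node $v$ has $p_v>p_t/(4g(t,v))$. At the start of the first step, the price of $t$ was at most $p_t/8$. By (1), the price of $v$ was then less than $p_v/2$. So the level of $v$ has increased.

Now let the sink be distant. For every $u\in S$, we have $\nu\ge|b_u|g(u,t)\ge g(u,t)/p_u$. Hence $\alpha_t\ge1/\nu>2p_t$. If $\lambda=\alpha_t$, the step would raise the price of $t$ to at least $1/\nu$, and the fifth step would not be early. So some node $v\notin S$ has weight 1 under $p^\lambda$.

In both cases of Part 3, the price of $t$ becomes at least $\lambda$. Suppose that the set of active nodes is still $S$ after Part 1 of the next raising step. The prices at that time are determined by those on $S\cup\{t\}$ through the formula for $p^\mu$, so they are at least $p^\lambda$. This makes $v$ active, a contradiction. The claim follows.

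The number of raising steps is therefore $\mathcal O(n\log R)=\mathcal O(n\log^2N)$. By Lemmas 2.5 and 2.6, the gap is at most
$$(1+3/N)^n\cdot\mathcal O(N^3\log^2N)\le N^4 .$$
Thus the hypotheses also hold at the next contraction step, and the lemma follows by induction. $\square$

**Theorem 2.8.** *For strongly connected networks without flow generating cycles, (P) can be solved with $\mathcal O(n\log^4N)$ ordinary minimum cost flow computations and $\mathcal O(nm\log^6N)$ further operations. Each flow problem has $\mathcal O(m)$ arcs and integral data of $\mathcal O(\log^2N)$ bits. With Theorem 2.1, this gives a deterministic strongly polynomial algorithm with running time $nm^{1+o(1)}$.*

*Proof.* By Lemma 2.7, we apply Lemma 2.3 only $\mathcal O(n\log^2N)$ times, each time with $L=\mathcal O(\log^2N)$. By Lemma 2.6, the numbers $k$ of all contraction steps sum to at most $4n$. So Dijkstra's algorithm is run $\mathcal O(n\log^2N)$ times in total.

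Let $p$ be the optimal price vector obtained at the end. By complementary slackness, the optimal solutions of (P) are the flows on tight arcs with $\operatorname{ex}_f(v)=b_v$ for $v\ne t$. With $x_a=p_uf_a$ for $a=(u,v)$, these equations become $\partial x(v)=b_vp_v$. One ordinary max flow computation finds such an $x$ in strongly polynomial time $\mathcal O(nm\log n)$ [14].

It remains to bound the sizes of the numbers on rational input. A contracted multiplier is an original multiplier times products of original multipliers and their inverses along two paths. A contracted demand is a sum of at most $n$ original demands times such products. So the data of all contracted networks have polynomial size.

Every price update multiplies an earlier price of some node, or the number 1, by a factor whose size is bounded by a fixed polynomial in the input size. For Lemma 2.3, this is part of the statement. For the other updates of the raising step, it follows from the formulas. In the contraction step, the product along a shortest path from $t$ telescopes. Thus $q'_v$ is some $q_u$ times at most $n$ multipliers or inverse multipliers and at most one factor $(1+\eta)^{\pm1}$.

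The sizes of the prices therefore grow only additively, over polynomially many updates. All other numbers are short integers or are sums of polynomially many products and quotients of polynomially many current prices and data. $\square$

The theorem gives an improvement for dense networks even without Theorem 2.1. If the rounded problems of Lemma 2.3 are solved by the scaling method of Section 2.4, the running time is $\tilde{\mathcal O}(n^2m)$.

## 3 Generalized Max Flow for Arbitrary Graphs

We now remove the assumption of strong connectivity and then return to the problem with capacities. The reductions are of a standard kind (compare [11, 17]). We include them to verify that they preserve the running time.

**Theorem 3.1.** *Let $G$ be a weakly connected network without flow generating cycles. A deterministic strongly polynomial algorithm finds an optimal solution of (P), or reports correctly that (P) is infeasible, in $nm^{1+o(1)}$ time.*

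*Proof.* Let $\Gamma=\prod_a\max\{\gamma_a,1/\gamma_a\}$ and $\delta=1/(2\Gamma^3)$. For every $v\ne t$, add arcs $(t,v)$ and $(v,t)$ with multiplier $\delta$. The enlarged network is strongly connected. A simple cycle with a new arc has multiplier at most $\delta\Gamma<1$. So Theorem 2.8 yields an optimal flow $f$ of the enlarged network.

For the analysis, let $p$ be an optimal vertex of its dual polytope. The tight arcs of $p$ connect all nodes when directions are ignored. On a simple path from $t$, only the first arc can be new. Hence every price lies in $\delta I$, $I$ or $\delta^{-1}I$, where $I=[1/\Gamma,\Gamma]$. We call the nodes *low*, *middle* and *high* accordingly.

Prices in different classes differ by a factor of at least $2\Gamma$. Therefore no original arc leads to a higher class, and no original arc between different classes is tight. A new arc $(t,v)$ can carry flow only if $v$ is high, and a new arc $(v,t)$ only if $v$ is low.

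Suppose that some new arc $(t,v)$ carries flow. Then
$$\sum_{u\text{ high}}p_ub_u=\sum_{u\text{ high}}p_u\operatorname{ex}_f(u)>0 .$$
No original arc enters the set of high nodes, so every $f'\ge0$ on $G$ satisfies $\sum_{u\text{ high}}p_u\operatorname{ex}_{f'}(u)\le0$. Hence (P) is infeasible.

Otherwise, the restriction of $f$ to $G$ is feasible, and its excess is larger than the demand only at low nodes. Setting the prices of the low nodes to zero gives a feasible dual solution for $G$. Complementary slackness holds, so the restriction is optimal. $\square$

With finite capacities, no assumption on cycles is needed.

**Theorem 3.2.** *The generalized max flow problem with $m$ arcs, arbitrary positive multipliers and arbitrary finite nonnegative capacities can be solved by a deterministic strongly polynomial algorithm in $m^{2+o(1)}$ time.*

*Proof.* We call the nodes other than $s$ and $t$ *inner* and first relax their constraints to $\operatorname{ex}_f(v)\ge0$.

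Replace every arc $a=(u,v)$ by a node with demand $-c_a$. This node has an arc to $v$ with multiplier $\gamma_a$ and an arc to $u$ with multiplier 1. The demand of an inner node is the total capacity of its original outgoing arcs, and $b_s=0$. The new network is acyclic and has $\mathcal O(m)$ nodes and arcs.

In a feasible solution of (P), we can increase the flow on the second arc of each pair until the two arcs carry $f_a$ and $c_a-f_a$. Such solutions correspond exactly to the solutions of the relaxed problem, and the objective values differ by a constant. So Theorem 3.1 gives an optimal relaxed flow $f$ in $m^{2+o(1)}$ time.

It remains to remove positive excesses. Let $v$ be an inner node with $\operatorname{ex}_f(v)>0$. We walk backward from $v$ along arcs with positive flow until we reach $s$ or $t$ or repeat a node $u$. The walk cannot get stuck, since inner nodes have nonnegative excess. There are three cases.

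- If we reach $s$ or $t$, we reduce the flow along the path so that the excesses of its interior nodes are preserved.
- If we close a flow generating cycle at $u$, we reduce the flow on the cycle and on the path from $u$ to $v$ so that only the excess of $v$ changes.
- If we close any other cycle at $u$, we reduce the flow on the cycle so that only the excess of $u$ can change. This excess does not decrease.

In each case, we reduce until an arc becomes empty or the excess of $v$ becomes zero. A new positive excess arises only in a reduction that empties an arc. So there are at most $n+2m$ reductions, and each takes $\mathcal O(m)$ time.

Each reduction applies to $f$ a linear map whose coefficients have size polynomial in the input size. The composition of $\mathcal O(m)$ such maps keeps all numbers of polynomial size.

The excess of $t$ never decreases. The final flow satisfies flow conservation and attains the optimal value of the relaxation, so it is a generalized max flow. $\square$
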